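\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cL}{{\mathcal L}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Two-sided bounds of the same order on the rate of convergence for finite inhomogeneous Markov chains with monotone intensities and bounded jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain upper and lower bounds on the rate of convergence whose exponents differ only by a constant factor. They hold for finite stochastically monotone chains with bounded jumps and intensities monotone in the state, under a nondegeneracy condition on unit steps. The factor depends neither on the number of states nor on how the intensities vary in time, and for birth-death processes it is absolute. Both exponents are multiples of the least action of a moving interval. We evaluate this action for two periodic queues in which the bounds of Zeifman and Korolev have the wrong order for every choice of weights.
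\end{abstract}

\begin{keyword}
inhomogeneous Markov chains \sep ergodicity bounds \sep birth-death processes \sep batch queues \sep action functional
\MSC[2010] 60J27 \sep 60J28 \sep 60K25
\end{keyword}

\end{frontmatter}

\section{Introduction}

There are two reasons to ask for the true order of the rate at which a Markov chain forgets its initial state.

(i) This rate determines how long the Kolmogorov system must be integrated before its solution can stand in for the limiting regime. In a large model, an estimate that loses a power of the number of states says little about this time.

(ii) The rate enters perturbation bounds (Mitrophanov, 2003), which inherit any such loss.

Zeifman and Korolev (2015) bounded the distance between two solutions from both sides whenever a constant change of variables makes the reduced intensity matrix essentially nonnegative. Their exponents are the integrals of the largest and the smallest column sum. For the main classes of homogeneous queueing chains, the weights can be chosen so that the two coincide (Zeifman et al, 2019). Further lower bounds are given in (Zeifman et al, 2018), and upper bounds without essential nonnegativity in (Zeifman et al, 2020). Related estimates are known for cooperative systems (Mierczy\'nski, 2014; Bena\"im et al, 2023) and for merging times (Saloff-Coste and Z\'u\~niga, 2011). For homogeneous birth-death processes, Hardy inequalities give the spectral gap up to an absolute factor (Miclo, 1999; Chen and Saloff-Coste, 2013). We know of no earlier result of this last kind for arbitrary time-dependent intensities.

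Here we prove such a result under conditions (A)--(C) of Section 2. Condition (A) is the hypothesis of Zeifman and Korolev for triangular weights. Conditions (B) and (C) are additional: the intensities are monotone in the state, the jumps are bounded, and unit steps are nondegenerate. The conditions cover the usual finite queues with one or many servers, balking and abandonment, and, with a mild restriction, bounded batches. As functions of time the intensities need only be locally integrable. For this class we replace the two column sums by a single functional that serves in both bounds. The two exponents then differ by a constant factor, whereas those of Zeifman and Korolev can differ by a factor of order $S^2$ on $S+1$ states, whatever the weights.

The terms of the functional are familiar. One is the large deviation cost of a jump process (Shwartz and Weiss, 1995). The other is the inverse square of a width, as for random walks in a corridor (Mogul'skii, 1974). See also (Lifshits and Setterqvist, 2015) for least energy in a corridor and (Ott and Velenik, 2025) for inhomogeneous walks. Our proof starts from entropy identities in the spirit of Donsker and Varadhan (1975), used in both directions of time as in (F\"ollmer, 1985). The new point is that two scalar curves determine the rate up to a constant, with no scaling limit.

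In Section 2 we state the conditions and define the functional. Section 3 contains the main theorem. Sections 4 and 5 apply it to birth-death-catastrophe processes and to batch queues.

\section{Preliminaries}

Let $X(t)$ be a Markov chain on $\{0,\dots,S\}$, $S\ge1$, with locally integrable intensities $q_{ij}(t)$, and put $q_{ii}=-\sum_{j\ne i}q_{ij}$. We often omit the argument $t$. Let $\vp=(p_0,\dots,p_S)^T$ be the distribution of the chain and $\vz=(p_1,\dots,p_S)^T$. For two initial conditions, the difference $\vz^*-\vz^{**}$ solves a linear system whose matrix $B(t)$ is the reduced intensity matrix. We write $\|\cdot\|$ for the $l_1$-norm and $\|\vz\|_{1D}=\|D\vz\|$. For an invertible $D$, the vector $\vx=D(\vz^*-\vz^{**})$ satisfies
\begin{equation}\label{sys}
\vx'=H(t)\vx,\qquad H=DBD^{-1}.
\end{equation}
Suppose that $H(t)$ is essentially nonnegative, that is, its off-diagonal entries are nonnegative. Let $h^*(t)$ and $h_*(t)$ be its largest and smallest column sums. Theorem 1 of (Zeifman and Korolev, 2015) states that
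\begin{equation}\label{ZK}
e^{\int_0^Th_*\,dt}\|\vx(0)\|\le\|\vx(T)\|\le e^{\int_0^Th^*\,dt}\|\vx(0)\|,
\end{equation}
where the left inequality requires $\vx(0)\ge\mathbf 0$.

Except when comparing with (\ref{ZK}), we take for $D$ the upper triangular matrix of ones. Then $x_k=\sum_{i\ge k}(p_i^*-p_i^{**})$. Put $Q_{ik}=\sum_{n\ge k}q_{in}$ and $Q_{-1,k}=Q_{S+1,k}=0$. Summation by parts shows that the entries of $H$ are
\[
h_{kj}=Q_{jk}-Q_{j-1,k},\qquad 1\le k,j\le S.
\]
We use the same formula for two auxiliary columns $j=0$ and $j=S+1$. Their entries are nonnegative, and $\sum_{j=0}^{S+1}h_{kj}=0$. Sums over pairs $(k,j)$ run over $1\le k\le S$, $0\le j\le S+1$, $j\ne k$.

Define the tail intensities and the mean upward and downward flows by
\[
q_m^+(i)=\sum_{n\ge i+m}q_{in},\quad q_m^-(i)=\sum_{n\le i-m}q_{in},\quad
\lambda(i)=\sum_{m\ge1}q_m^+(i),\quad \mu(i)=\sum_{m\ge1}q_m^-(i).
\]
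Extend $\lambda$ and $\mu$ to $[0,S]$ by linear interpolation. We assume that, for some integer $K\ge1$ and almost all $t$:

\smallskip
\noindent (A) $H(t)$ is essentially nonnegative (the chain is stochastically monotone);

\noindent (B) for each $m\ge1$, $q_m^+(i)$ is nonincreasing and $q_m^-(i)$ is nondecreasing in $i$;

\noindent (C) $q_{ij}=0$ for $|i-j|>K$, and $\lambda(v)\le Kh_{v+1,v}$, $\mu(v)\le Kh_{v,v+1}$ for $0<v<S$.
\smallskip

The inequalities in (C) then hold for $\lambda(0)$ and $\mu(S)$ as well, and $\lambda(S)=\mu(0)=0$. Also $h_{kj}=0$ for $|k-j|>K$. The conditions are preserved by the {\bf reflection} $i\mapsto S-i$, which exchanges $\lambda$ and $\mu$. Telescoping gives
\begin{gather}
\sum_{k=1}^Sh_{kj}=\lambda(j)-\lambda(j-1)-\mu(j)+\mu(j-1)\le0,\quad 1\le j\le S,\label{col}\\
\sum_{j\le v<k}h_{kj}=\lambda(v),\qquad\sum_{k\le v<j}h_{kj}=\mu(v),\quad 0\le v\le S,\label{flux}
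\end{gather}
and, for each fixed $k$,
\begin{equation}\label{row}
\sum_{j<k}h_{kj}=q_1^+(k-1),\qquad\sum_{j<k}(k-j)h_{kj}=\sum_{m=1}^{\min(k,K)}q_m^+(k-m).
\end{equation}

For $u,p\ge0$ put $\psi(u|p)=u\log(u/p)-u+p$, with $\psi(0|p)=p$ and $\psi(u|0)=\infty$ for $u>0$. This function is jointly convex and homogeneous of degree one. We use the elementary inequalities
\begin{gather}
(\sqrt u-\sqrt p)^2\le\psi(u|p)\le(u-p)^2/p,\label{hel}\\
\vartheta(u-p)\le\psi(u|p)+p\vartheta^2,\qquad|\vartheta|\le1,\label{fen}\\
\tfrac12\Psi(d|p)\le\psi(p+d|p)\le\Psi(d|p):=d\log(1+d/p),\qquad d\ge0.\label{Psi}
\end{gather}
The cost of moving through the point $s\in[0,S]$ with velocity at least $v$ is
\[
L_+(s,v)=\min\{\psi(u|\lambda(s))+\psi(\tilde u|\mu(s)):\ u,\tilde u\ge0,\ u-\tilde u\ge v\}.
\]
Define $L_-(s,v)$ in the same way with the constraint $u-\tilde u\le v$. Both vanish at the mean velocity $v=\lambda(s)-\mu(s)$.

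A {\bf window} on $[0,T]$ is a pair of absolutely continuous functions $l,r:[0,T]\to[0,S]$ whose width $w=r-l$ is at least $1/2$. Its {\bf action} is
\begin{equation}\label{act}
I(l,r)=\int_0^T\cL\,dt,\qquad\cL=L_-(l,l')+L_+(r,r')+\frac{\nu}{w^2},
\end{equation}
where
\[
\nu=\min\{\lambda(k-1)+\mu(k):\ k\in\mathbb Z,\ l<k<r+1\}.
\]
By (B), $\nu\ge\lambda(r)+\mu(l)$. Thus a window pays for moving its ends outwards relative to the mean flow, and for being narrow.

\section{General bounds}

Consider the following infima over windows on $[0,T]$:
\begin{gather*}
I_k(T)=\inf\{I(l,r):\ k-1\le l(0)<r(0)\le k\},\\
\cA(T)=\inf\Big\{I(l,r)+\log\frac{S}{w(T)}\Big\}.
\end{gather*}

\begin{theorem}\label{main}
Let {\rm(A)--(C)} hold. There are positive constants $c,C$, depending only on $K$, such that for every $T>0$
\begin{equation}\label{up}
\|\vz^*(T)-\vz^{**}(T)\|_{1D}\le2\sqrt S\,\sum_{k=1}^S|x_k(0)|\,e^{-cI_k(T)}
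\end{equation}
for all initial conditions, and
\begin{equation}\label{low}
\|\vz^*(T)-\vz^{**}(T)\|_{1D}\ge c\sum_{k=1}^Sx_k(0)\,e^{-CI_k(T)}
\end{equation}
whenever $\vx(0)=D(\vz^*(0)-\vz^{**}(0))\ge\mathbf 0$. Moreover,
\begin{equation}\label{both}
c\,e^{-C\cA(T)}\le\frac1S\max_{\vp^*(0),\,\vp^{**}(0)}\|\vz^*(T)-\vz^{**}(T)\|_{1D}\le2e^{-c\cA(T)}.
\end{equation}
In particular, $X(t)$ is weakly ergodic if and only if $\cA(T)\to\infty$.
\end{theorem}

{\bf Proof.} The constants $c,C$ may change from line to line, but depend only on $K$. Fix integers $0\le i_0<i_1\le S$. Let $\chi$ be the indicator vector of $\{k:i_0<k\le i_1\}$, and let $W$ be the norm at time $T$ of the solution of (\ref{sys}) that starts from $\chi$. Call a window admissible if $[l(0),r(0)]\subset[i_0,i_1]$. We shall prove that
\begin{align}
W&\le2(i_1-i_0)^{1/2}(Sw(T))^{1/4}e^{-cI(l,r)}&&\text{for some admissible window},\label{U}\\
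W&\ge c\,w(T)\big(w(T)/w(0)\big)^{4K}e^{-CI(l,r)}&&\text{for every admissible window}.\label{L}
\end{align}
By (A), the Cauchy matrix of (\ref{sys}) is nonnegative. So the case $i_0=k-1$, $i_1=k$ gives (\ref{up}) and (\ref{low}) by linearity. Since $|x_k(0)|\le1$, the maximum in (\ref{both}) equals $W$ for $i_0=0$, $i_1=S$, and this case gives (\ref{both}).

\medskip
{\it Step 1: an entropy estimate.} Let $\vx$ solve (\ref{sys}) with $\vx(0)=\chi+\varepsilon(\mathbf 1-\chi)$, where $0<\varepsilon\le1/S$. Let $\vg'=-H^T\vg$, $\vg(T)=\mathbf 1$. Both vectors are strictly positive on $[0,T]$. The number $Z=\sum_kg_kx_k$ does not depend on $t$, and $Z=\|\vx(T)\|\ge W$. Put
\[
\rho_k=g_kx_k/Z,\qquad J_{kj}=g_kh_{kj}x_j/Z,
\]
with $x_k=\rho_k=0$ for $k\notin\{1,\dots,S\}$. Then $\rho$ is a probability vector and $J_{kj}$ is its flow from $j$ to $k$:
\[
\rho_k'=\sum_{1\le j\le S,\ j\ne k}(J_{kj}-J_{jk}).
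\]
Since $\vg$ does not depend on $\varepsilon$, we can fix $\varepsilon$ so that $\rho(0)$ has mass less than $1/(8(K+1))$ outside the support of $\chi$.

Differentiation gives
\begin{align*}
\frac d{dt}\sum_k\rho_k\log g_k&=\sum_{(k,j)}\psi(J_{kj}|h_{kj}\rho_j)-\sum_{j=1}^S\rho_j\sum_{k=1}^Sh_{kj},\\
\frac d{dt}\sum_k\rho_k\log x_k&=-\sum_{(k,j)}\psi(J_{kj}|h_{kj}\rho_k).
\end{align*}
The second line uses $\sum_{j=0}^{S+1}h_{kj}=0$. Define
\[
E_{kj}=\psi(J_{kj}|h_{kj}\rho_j)+\psi(J_{kj}|h_{kj}\rho_k),\qquad E=\sum_{(k,j)}E_{kj}.
\]
Subtract the two identities, integrate, and use (\ref{col}) and $x_k(0)\le1$:
\[
\int_0^TE\,dt\le-\sum_k\rho_k(0)\log g_k(0)-\sum_k\rho_k(T)\log x_k(T).
\]
Here $g_k(0)=Z\rho_k(0)/x_k(0)$ and $x_k(T)=Z\rho_k(T)$. Jensen's inequality and $\|\vx(0)\|\le2(i_1-i_0)$ give
\begin{equation}\label{ent}
\int_0^TE\,dt\le\log\big(2(i_1-i_0)\big)-\sum_k\rho_k(T)\log\rho_k(T)-2\log W.
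\end{equation}

\medskip
{\it Step 2: regularity of $\rho$.} Put $\Delta_v=\sqrt{\rho_{v+1}}-\sqrt{\rho_v}$ for $0\le v\le S$. By (\ref{hel}), $h_{kj}(\sqrt{\rho_k}-\sqrt{\rho_j})^2\le2E_{kj}$. Hence (C) gives
\begin{equation}\label{dir}
\sum_v(\lambda(v)+\mu(v))\Delta_v^2\le2KE.
\end{equation}
Since $\rho_k=\sum_{v<k}\Delta_v(\sqrt{\rho_{v+1}}+\sqrt{\rho_v})$, the Cauchy--Schwarz inequality yields $\rho_k^2\le4\sum_{v<k}\Delta_v^2$. Likewise $\rho_k^2\le4\sum_{v\ge k}\Delta_v^2$. By the monotonicity of $\lambda$ and $\mu$,
\begin{equation}\label{sup}
(\lambda(k-1)+\mu(k))\rho_k^2\le8KE.
\end{equation}
Let $F_{kj}$ be the maximum of $h_{kj}(\sqrt{\rho_a}-\sqrt{\rho_b})^2$ over the integers $a,b$ between $j$ and $k$, endpoints included. By Cauchy--Schwarz, (\ref{flux}) and (\ref{dir}),
\begin{equation}\label{F}
\sum_{(k,j)}F_{kj}\le K\sum_v(\lambda(v)+\mu(v))\Delta_v^2\le2K^2E.
\end{equation}

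\medskip
{\it Step 3: the ends of the window.} We identify a vector with the step function equal to its $k$th coordinate on $(k-1,k)$. The right end will be a quantile of a smoothed version of $\rho$. Put
\[
\sigma_i=\sum_{n=0}^K\rho_{i+n},\qquad\Phi(t,s)=\int_s^S\sigma .
\]
Then $\Phi$ is strictly decreasing in $s\in[0,S]$, and $\int_s^S\rho\le\Phi\le(K+1)\int_s^S\rho$. For $\eta\in(1/8,1/4)$ define $r_\eta(t)$ by $\Phi(t,r_\eta(t))=\eta$. This function is absolutely continuous, because $\sigma$ is absolutely continuous in $t$ and bounded away from zero. The mass of $\rho$ to the right of $r_\eta$ lies between $1/(8(K+1))$ and $1/4$. In particular, $r_\eta(0)\le i_1$.

For integer $v$ we have $\partial_t\Phi(t,v)=U_v-V_v$, where
\[
U_v=\sum_{n=0}^K\ \sum_{j\le v+n<k}J_{kj},\qquad V_v=\sum_{n=0}^K\ \sum_{k\le v+n<j}J_{kj}.
\]
For each $t$, only finitely many $\eta$ make $r_\eta(t)$ an integer. So for almost every $(t,\eta)$ we have $r_\eta=i-1+\vartheta$ with $1\le i\le S$, $0<\vartheta<1$, and
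\[
\sigma_ir_\eta'=(1-\vartheta)(U_{i-1}-V_{i-1})+\vartheta(U_i-V_i).
\]
For $v\in\{i-1,i\}$ put $\Gamma_{iv}=\Gamma^+_{iv}+\Gamma^-_{iv}$, where
\[
\Gamma^+_{iv}=\psi\big(\max(U_v,\lambda(v)\sigma_i)\,\big|\,\lambda(v)\sigma_i\big),\quad
\Gamma^-_{iv}=\psi\big(\min(V_v,\mu(v)\sigma_i)\,\big|\,\mu(v)\sigma_i\big).
\]
Convexity and homogeneity give $\sigma_iL_+(r_\eta,r_\eta')\le(1-\vartheta)\Gamma_{i,i-1}+\vartheta\Gamma_{ii}$. Substituting $\eta=\Phi(t,s)$, we obtain
\begin{equation}\label{avg}
\int_{1/8}^{1/4}L_+(r_\eta,r_\eta')\,d\eta\le\frac12\sum_{i=1}^S(\Gamma_{i,i-1}+\Gamma_{ii}).
\end{equation}
We show that the right side is at most $CE$. Only pairs with $h_{kj}>0$ matter, and for them $|k-j|\le K$.

Consider $\Gamma^+_{iv}$ and put $p=\lambda(v)\sigma_i$. If $p=0$, then $U_v=0$ by (B) and (\ref{flux}), so $\Gamma^+_{iv}=0$. Let $p>0$. Again by (B) and (\ref{flux}),
\[
U_v-p\le\sum_{n=0}^K\ \sum_{j\le v+n<k}(J_{kj}-h_{kj}\rho_{i+n}).
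\]
In each term $j\le i+n\le k$ and $h_{kj}\le\lambda(v+n)\le\lambda(v)$. Set $a=j$ if $j\ge i$, and $a=k$ otherwise. In both cases $i\le a\le i+K$, so that $p\ge h_{kj}\max(\rho_a,\rho_{i+n})$. The term is at most $d_1+d_2$, where
\[
d_1=(J_{kj}-h_{kj}\rho_a)_+,\qquad d_2=h_{kj}|\rho_a-\rho_{i+n}|.
\]
By (\ref{Psi}), $\Psi(d_1|p)\le\Psi(d_1|h_{kj}\rho_a)\le2E_{kj}$. Also $\Psi(d_2|p)\le d_2^2/p\le4F_{kj}$. The function $\Psi(d|p)$ increases in $d$ and satisfies $\Psi(Nd|p)\le N^2\Psi(d|p)$ for $N\ge1$. There are at most $C$ terms, so
\[
\Gamma_{iv}^+\le C\sum_{n=0}^K\ \sum_{j\le v+n<k}(E_{kj}+F_{kj}).
\]

For $\Gamma^-_{iv}$, let $\sum'$ run over $0\le n\le\min(K,S-i)$ and $k\le v+n<j$. Then $\mu(v)\sigma_i\le\sum'h_{kj}\rho_{i+n}$ by (B) and (\ref{flux}), while $V_v\ge\sum'J_{kj}$. In each term $k\le i+n\le j$. By (\ref{hel}) and the triangle inequality in $l_2$,
\begin{align*}
\Gamma_{iv}^-\le4\big(\sqrt{\mu(v)\sigma_i}-\sqrt{V_v}\big)_+^2
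&\le4\sum\nolimits'\big(\sqrt{h_{kj}\rho_{i+n}}-\sqrt{J_{kj}}\big)^2\\
&\le8\sum\nolimits'(E_{kj}+F_{kj}).
\end{align*}

Each pair $(k,j)$ occurs for at most $C$ triples $(i,v,n)$. Thus (\ref{F}) bounds (\ref{avg}) by $CE$. By Fubini's theorem, some $r=r_\eta$ satisfies
\[
\int_0^TL_+(r,r')\,dt\le C\int_0^TE\,dt.
\]
Reflection gives a curve $l$ with the same bound for $\int L_-(l,l')\,dt$, with $l(0)\ge i_0$, and with $\rho$-mass at most $1/4$ to its left.

\medskip
{\it Step 4: proof of (\ref{U}).} The interval $[l,r]$ has $\rho$-mass at least $1/2$. Since $\rho_k\le1$, its width is at least $1/2$, so $(l,r)$ is an admissible window. Some $k$ with $l<k<r+1$ has $\rho_k\ge1/(2w)$, and (\ref{sup}) gives $\nu/w^2\le32KE$. Therefore $I(l,r)\le C\int_0^TE\,dt$.

Let $\gamma\ge1/2$ be the mass of the window at time $T$. Apply Jensen's inequality to the step function $\rho(T)$ on the window and on its complement:
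\[
-\sum_k\rho_k(T)\log\rho_k(T)\le\log2+\gamma\log w(T)+(1-\gamma)\log S\le\log\big(2\sqrt{Sw(T)}\big).
\]
Now (\ref{ent}) gives (\ref{U}).

\medskip
{\it Step 5: a test vector carried by a window.} Let $(l,r)$ now be any admissible window of finite action. Put $n=2K$. For a shift $\theta\in[1/16,1/8]$, to be chosen in Step 6, define
\[
y_k=k-l-\theta,\qquad\zeta_k=r+1-k-\theta,\qquad\varphi_k=(y_k)_+^n(\zeta_k)_+^n.
\]
Then $\varphi_k=0$ unless $1\le k\le S$, and $w+3/4\le y_k+\zeta_k\le3w$. Fix a time at which $l',r'$ exist and $\cL<\infty$, and fix $k$ with $\varphi_k>0$. We estimate
\[
R_k=\big(\varphi_k'-(H\varphi)_k\big)/\varphi_k .
\]
Write $a=1/y_k$, $b=1/\zeta_k$ and $\bar a=\min(a,1)$. Let $(u_l,\tilde u_l)$ and $(u_r,\tilde u_r)$ attain the minima in $L_-(l,l')$ and $L_+(r,r')$. Then
\[
\varphi_k'/\varphi_k\le-na(u_l-\tilde u_l)+nb(u_r-\tilde u_r),\qquad
(H\varphi)_k=\sum_{j=0}^{S+1}h_{kj}(\varphi_j-\varphi_k).
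\]
So $R_k\le R^++R^-$, where $R^+$ collects the terms with $u_l$, $u_r$ or $j<k$, and $R^-$ collects the rest. Reflection exchanges the two, and it suffices to treat $R^+$. For $1\le m\le\min(k,K)$ put
\[
\omega_m=h_{k,k-m},\qquad P_m=1-(1-ma)_+^n,\qquad N_m=(1+mb)^n-1.
\]
Then $R^+=B_1+B_2$, where
\[
B_1=\sum_m\omega_mP_m-nau_l,\qquad B_2=nbu_r-\sum_m\omega_m(1-P_m)N_m.
\]
By (\ref{row}) and (B),
\begin{equation}\label{om}
\sum_m\omega_m\le\lambda(k-1);\qquad
\lambda(k-1)\le\sum_mm\omega_m\le\lambda(k-K)\ \text{ if }k\ge K.
\end{equation}
Also $\lambda(k-1)\ge\lambda(r)$, since $k-1<r$. Abbreviate $\psi_l=\psi(u_l|\lambda(l))$ and $\psi_r=\psi(u_r|\lambda(r))$.

We first show that
\begin{equation}\label{B1}
B_1\le C\psi_l-\tfrac12\lambda(l)\bar a^2.
\end{equation}
Suppose that $y_k\ge K$. Then $k-K\ge l$ and $ma\le1$. Since $(1-s)^n\ge1-ns+s^2$ on $[0,1]$, we have $P_m\le m(na-a^2)$. So (\ref{om}) gives $B_1\le na(\lambda(l)-u_l)-\lambda(l)a^2$, and (\ref{B1}) follows from (\ref{fen}) with $\vartheta=-a/(2n)$.

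Suppose that $y_k<K$, and put $a_1=\min(16,\max(1,a))$. Then $na\ge2a_1$. Moreover, $\lambda(k-1)\le a_1\lambda(l)$. This is clear if $l\le k-1$. Otherwise it follows from $\lambda(l)\ge(k-l)\lambda(k-1)$ and $k-l\ge\max(y_k,1/16)$. Using (\ref{om}), and (\ref{fen}) with $\vartheta=-1/4$, we get
\[
B_1\le a_1(\lambda(l)-2u_l)\le a_1\big(8\psi_l-\tfrac12\lambda(l)\big).
\]
This completes the proof of (\ref{B1}).

To estimate $B_2$, put $\kappa=9^{-n}/K$ and $\zeta_*=\kappa/(en)<1/8$. Suppose that $\zeta_k\ge\zeta_*$, so that $b\le C$. We have
\[
\sum_m\omega_m(1-P_m)N_m\ge\lambda(r)(1-nK\bar a)(nb+b^2).
\]
Indeed, this is trivial if $nK\bar a\ge1$. Otherwise $k>K$, $P_m\le nK\bar a$ and $N_m\ge m(nb+b^2)$, and (\ref{om}) applies. Now (\ref{fen}) with $\vartheta=\zeta_*b/(2n)$ gives
\[
B_2\le C\psi_r+\lambda(r)\big(C\bar ab-\tfrac12b^2\big).
\]
Add (\ref{B1}), and use $\lambda(l)\ge\lambda(r)$ and $\min(\bar a,b)\le2/w$:
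\[
R^+\le C(\psi_l+\psi_r)+C\lambda(r)\min(\bar a,b)^2\le C\cL.
\]

Suppose finally that $\zeta_k<\zeta_*$. Then $y_k>9/8$, so $1-P_1\ge9^{-n}$. Also $N_1\ge b^2$, and $\omega_1\ge\lambda(r)/K$ by (C). Keeping only $m=1$, we get $B_2\le f(\zeta_k)$, where
\[
f(\zeta)=\Big(\frac{nu_r}\zeta-\frac{\kappa\lambda(r)}{\zeta^2}\Big)_+\quad\text{for }0<\zeta<\zeta_*,
\]
and $f=0$ elsewhere. In all cases, therefore,
\begin{equation}\label{R}
R^+\le C\cL+f(\zeta_k).
\end{equation}

\medskip
{\it Step 6: choice of the shift and proof of (\ref{L}).} If $\lambda(r)=0$, then $u_r=0$ and $f=0$. Otherwise $f(\zeta)$ vanishes when $nu_r\zeta\le\kappa\lambda(r)$, and so
\[
\int f(\zeta)\,d\zeta\le nu_r\log_+\frac{u_r}{e\lambda(r)}\le n\psi_r.
\]
As $\theta$ runs through $[1/16,1/8]$, the numbers $\zeta_k$ with different $k$ run through disjoint intervals. Hence $\int\sum_kf(\zeta_k)\,d\theta\le n\cL$. Let $G_\theta(t)$ be the largest of the numbers $(R_k)_+$ over those $k$ with $\varphi_k>0$. By (\ref{R}) and its reflection,
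\[
\int_{1/16}^{1/8}G_\theta(t)\,d\theta\le C\cL(t).
\]
By Fubini's theorem we can fix $\theta$ with $\int_0^TG_\theta\,dt\le CI(l,r)$.

Almost everywhere on the set $\{t:\varphi_k=0\}$ we have $\varphi_k'=0\le(H\varphi)_k$. Thus $\varphi'\le H\varphi+G_\theta\varphi$ almost everywhere, in every coordinate. Admissibility gives $\varphi(0)\le(3w(0)/2)^{2n}\chi$. Since the Cauchy matrix is nonnegative,
\[
W\ge(3w(0)/2)^{-2n}e^{-CI(l,r)}\|\varphi(T)\|.
\]
At time $T$ we have $y_k+\zeta_k=1+d$, where $d=w(T)-2\theta\ge w(T)/2$. The conditions $y_k,\zeta_k\ge d/4$ define an interval of values of $k$ of length $1+d/2$, which contains at least $d/2$ integers. Hence $\|\varphi(T)\|\ge(w(T)/4)(w(T)/8)^{2n}$. This proves (\ref{L}) and the theorem. \hfill$\Box$

\begin{remark}\label{tv}
Let $\delta(T)=\frac12\max\|\vp^*(T)-\vp^{**}(T)\|$ be the largest total variation distance. Since $\|\vx\|/S\le\frac12\|\vp^*-\vp^{**}\|\le\|\vx\|$, Theorem \ref{main} gives
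\[
c\,e^{-C\cA(T)}\le\delta(T)\le2S\,e^{-c\cA(T)}.
\]
For periodic intensities the decay parameter $\beta=-\lim T^{-1}\log\delta(T)$ exists by submultiplicativity, and
\[
c\limsup_{T\to\infty}\cA(T)/T\le\beta\le C\liminf_{T\to\infty}\cA(T)/T.
\]
\end{remark}

\begin{remark}
The constants have not been optimized. When weights with $h^*=h_*$ exist, {\rm(\ref{ZK})} is exact and hence more precise. Theorem \ref{main} gives the correct order whether or not such weights exist.
\end{remark}

\begin{remark}
Condition {\rm(B)} cannot be dropped. Take the homogeneous birth-death process that steps away from $S/2$ at rate $2$ and towards it at rate $1$. It satisfies {\rm(A)} and {\rm(C)}, and $\cA(T)\ge2T/S^2$. But its spectral gap is exponentially small in $S$.
\end{remark}

To bound the action from below in the examples, we use a direct consequence of (\ref{fen}). For every window and $0<\vartheta\le1$,
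\begin{equation}\label{speed}
\begin{aligned}
\lambda(l)-\mu(l)-l'&\le\cL/\vartheta+\vartheta(\lambda(l)+\mu(l)),\\
r'-\lambda(r)+\mu(r)&\le\cL/\vartheta+\vartheta(\lambda(r)+\mu(r)).
\end{aligned}
\end{equation}

\section{Birth-death-catastrophe process}

Let $X(t)$ have birth intensities $\lambda_k(t)$ and death intensities $\mu_k(t)$. In addition, let it jump to $0$ from every positive state with a common intensity $\xi(t)$. Compute $I_k$ and $\cA$ from $\lambda(k)=\lambda_k$ and $\mu(k)=\mu_k$, ignoring the catastrophes.

For $\xi=0$, the matrix $H$ is tridiagonal with $h_{v+1,v}=\lambda_v$ and $h_{v,v+1}=\mu_v$. So (A) and (C) hold with $K=1$. Catastrophes replace $H$ by $H-\xi\,\mathrm{Id}$, which multiplies every solution of (\ref{sys}) by $e^{-\int_0^T\xi\,dt}$. Theorem \ref{main} therefore gives the following.

\begin{theorem}\label{bd}
Suppose that $\lambda_0(t)\ge\dots\ge\lambda_{S-1}(t)$ and $\mu_1(t)\le\dots\le\mu_S(t)$ for almost all $t$. Then, with absolute constants $c,C>0$,
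\[
c\,e^{-\int_0^T\xi\,dt-C\cA(T)}\le\frac1S\max\|\vz^*(T)-\vz^{**}(T)\|_{1D}\le2e^{-\int_0^T\xi\,dt-c\cA(T)}.
\]
The bounds {\rm(\ref{up})} and {\rm(\ref{low})} hold with the same constants and the additional factor $e^{-\int_0^T\xi\,dt}$.
\end{theorem}

Below, $\asymp$ means that the ratio of the two sides lies between two positive constants.

\begin{example}
Consider the Erlang loss system $($see Zeifman, 2009$)$ with $S\ge16$ servers, $\mu_k=k$, $\xi=0$ and $\lambda_k=\Lambda(t)$ for $k<S$. Let $\Lambda$ be $1$-periodic with $S/2\le\Lambda\le2S$. Let $m(t)$ be the periodic solution of $m'=\Lambda-m$, and put $\Delta=(\max m-S)_+$. Then, with absolute constants,
\begin{equation}\label{erl}
\beta\asymp1+\Delta^2/S.
\end{equation}
\end{example}

{\bf Proof.} Note that $S/2\le m\le2S$. For the upper bound put
\[
\kappa=\min\big(1,(S-1)/\max m\big),\qquad r=\kappa m,\qquad l=(1-S^{-1/2})r.
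\]
Then $r\le S-1$, $w\ge\sqrt S/8\ge1/2$ and $\nu\le3S$. Each end has the form $s=\kappa_1m$ and satisfies $s'=\kappa_1\Lambda-s$. Its cost is thus at most $\psi(\kappa_1\Lambda|\Lambda)\le2S(1-\kappa_1)^2$. Since $1-\kappa_1\le(\Delta+1)/(S-1)+S^{-1/2}$, we get $\cL\le C(1+\Delta^2/S)$.

For the lower bound, (\ref{ZK}) and (\ref{col}) give $\beta\ge1$. Let $\Delta>0$ and take any window. We have $\lambda(l)=\Lambda$ unless $l>S-1$, and in that case $\cL\ge\nu\ge S\ge\Lambda/2$. So (\ref{speed}) shows that $y=m-l$ satisfies
\[
y'+y\le3\cL/\vartheta+3S\vartheta.
\]
Let $t_n=t_0+n$, $0\le n\le N$, be times in $[0,T]$ at which $m$ is maximal. Then $\Delta\le y(t_n)\le2S$ and
\[
y(t_{n+1})\le e^{-1}y(t_n)+\frac3\vartheta\int_{t_n}^{t_{n+1}}\cL\,dt+3S\vartheta.
\]
Summation gives $N\Delta/2\le2S+3I(l,r)/\vartheta+3NS\vartheta$. With $\vartheta=\Delta/(12S)$ we obtain $\liminf\cA(T)/T\ge\Delta^2/(144S)$. Remark \ref{tv} completes the proof. \hfill$\Box$

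\begin{remark}
For $\Lambda=S(1+\frac12\sin2\pi t)$, formula {\rm(\ref{erl})} gives $\beta\asymp S$. No matrix $D$ in {\rm(\ref{ZK})} detects this. The largest column sum is a convex function of the intensities, so the mean of $-h^*$ is at most the decay parameter of the chain with the averaged intensity $\Lambda\equiv S$. By {\rm(\ref{erl})}, that parameter is bounded in $S$.
\end{remark}

\section{SZK model}

Let $q_{i,i+m}=a_m(t)$ and $q_{i,i-m}=b_m(t)$ whenever the target state lies in $\{0,\dots,S\}$, with $a_m$ and $b_m$ nonincreasing in $m$. This is the queue with batch arrivals and group services of (Satin et al, 2013).

For $1\le j<k\le S$ we have $h_{kj}=a_{k-j}-a_{S+1-j}\ge0$, and $q_m^+(i)=\sum_{n=m}^{S-i}a_n$ is nonincreasing in $i$. Suppose that $a_m=0$ for $m>M$ and that $a_2\le\gamma a_1$ with $0\le\gamma<1$. Then $\lambda(v)\le M^2a_1$ and $h_{v+1,v}\ge(1-\gamma)a_1$ for $0<v<S$. Services are treated by reflection. So (A)--(C) hold with $K=\lceil M^2/(1-\gamma)\rceil$. Since these conditions restrict the upward and the downward jumps separately, we obtain the following.

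\begin{theorem}\label{szk}
In the SZK model suppose that, for some $M\ge1$ and $0\le\gamma<1$ and for almost all $t$,
\[
a_m=b_m=0\ \text{ for }m>M,\qquad a_2\le\gamma a_1,\qquad b_2\le\gamma b_1.
\]
Then {\rm(\ref{up})--(\ref{both})} hold with constants depending only on $M$ and $\gamma$. This remains true if the arrivals are replaced by single births with intensities nonincreasing in the state, or the services by single deaths with intensities nondecreasing in the state.
\end{theorem}

The condition on $\gamma$ is a uniform version of the assumption $a_2<a_1$, $b_2<b_1$ under which Zeifman et al (2019) obtained sharp bounds in the homogeneous case.

\begin{example}
Fix $c_1>c_2\ge c_3\ge\dots\ge0$ with $c_m=0$ for $m>M$ and $\sum_mmc_m=1$. For $\omega>0$ let
\[
a_m(t)=c_m\big(1+\tfrac12\cos\omega t\big),\qquad b_m(t)=c_m\big(1-\tfrac12\cos\omega t\big).
\]
The case $M=1$ is the $M_t/M_t/1/S$ queue. Put $R=2/\omega$. Then, uniformly in $S$ and $\omega$, with constants depending only on $(c_m)$,
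\begin{equation}\label{per}
\beta\asymp\frac1{(S-R)_+^2+R}+\Big(1-\frac SR\Big)_+^2.
\end{equation}
Thus $\beta$ has order $S^{-2}$ for $R\le S/2$, order $S^{-1}$ for $R=S$, and order $1$ for $R\ge2S$.
\end{example}

{\bf Proof.} Put $G=(S-R)_+$ and $y(t)=(1+\sin\omega t)/\omega$. The function $y$ has range $[0,R]$ and period $\pi R$. We have $\lambda(s)\le1+\frac12\cos\omega t$, with equality for $s\le S-M$, and $\mu(s)\le1-\frac12\cos\omega t$, with equality for $s\ge M$. For every window, $2c_1\le\nu\le2$.

{\it Upper bound.} If $S\le8M$ or $R>2S$, the right side of (\ref{per}) is bounded away from zero, and the window $l=0$, $r=S$ has $\cL\le C$. Otherwise put
\[
w=\max\Big(\frac12,\frac{G+\sqrt R}8\Big)\le\frac S4,\qquad\kappa=\min\Big(1,\frac{S-2M-w}R\Big),
\]
and take $l=M+\kappa y$, $r=l+w$. This window lies in $[M,S-M]$, where the mean velocity is $y'$. By (\ref{hel}),
\[
\cL\le4(1-\kappa)^2+C/(G^2+R).
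\]
This suffices if $\kappa=1$. If $\kappa<1$, then $R>S/2$ and $G<2M+w$, so that $G+w\le C\sqrt R$. Consequently $1-\kappa\le(1-S/R)_++C/\sqrt R$ and $1/R\le C/(G^2+R)$, which again gives the required bound.

{\it Lower bound.} Take any window. If $l>S-M$ or $r<M$, then $w<M$ and $\cL\ge2c_1/M^2$. Hence (\ref{speed}) gives, almost everywhere,
\[
\max(y'-l',\ r'-y')\le C(\cL/\vartheta+\vartheta).
\]
Consider one period that starts at a minimum of $y$, and let $I>0$ be the action over it, which we may assume finite. Put $\vartheta=\min(1,\sqrt{I/R})$ and $\epsilon=\sqrt{IR}+I$. The integral of the right side over the period is at most $C\epsilon$.

During the first half of the period $l$ increases by at least $R-C\epsilon$. So at the midpoint $0<w\le S-R+C\epsilon$. It follows that $(R-S)_+\le C\epsilon$, and hence $I/R\ge c(1-S/R)_+^2$.

During the second half $w\le G+C\epsilon$, so $I\ge cR/(G+\epsilon)^2$. If $I\le\min(1,R)$, then $\epsilon\le2\sqrt R$ and $I/R\ge c/(G^2+R)$. If $I>\min(1,R)$, the same bound holds because $G^2+R\ge\max(R,3/4)$. It remains to sum over the periods and apply Remark \ref{tv}. \hfill$\Box$

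\begin{remark}
In this example a matrix $D$ that is allowed in {\rm(\ref{ZK})} for one $\omega$ is allowed for all $\omega$, and the means of $h^*$ and $h_*$ over a period do not depend on $\omega$. By {\rm(\ref{per})}, for every such $D$ the mean of $-h^*$ is at most $CS^{-2}$, and the mean of $-h_*$ is at least $c$. At $R=S$, both exponents in {\rm(\ref{ZK})} therefore miss the true one by a factor of order at least $S$. The same applies to any bound for this family whose exponent is the integral of a fixed function of the current intensities, and in particular to the logarithmic norm for any fixed norm. For the effect of frequency on a diffusion in a periodically moving interval, see $($Allwright, 2022$)$.
\end{remark}

\bigskip
\begin{center}{\bf References}\end{center}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Allwright, J. 2022. Reaction-diffusion problems on time-periodic domains. arXiv:2210.11516.

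Bena\"im, M., Lobry, C., Sari, T., Strickler, \'E. 2023. A note on the top Lyapunov exponent of linear cooperative systems. arXiv:2302.05874.

Chen, G.-Y., Saloff-Coste, L. 2013. On the mixing time and spectral gap for birth and death chains. arXiv:1304.4346.

Donsker, M. D., Varadhan, S. R. S. 1975. On a variational formula for the principal eigenvalue for operators with maximum principle. Proc. Nat. Acad. Sci. USA, 72, 780--783.

F\"ollmer, H. 1985. An entropy approach to the time reversal of diffusion processes. Lecture Notes in Control and Information Sciences, 69, 156--163.

Lifshits, M., Setterqvist, E. 2015. Energy of taut strings accompanying Wiener process. Stoch. Proc. Appl., 125, 401--427.

Miclo, L. 1999. An example of application of discrete Hardy's inequalities. Markov Process. Related Fields, 5, 319--330.

Mierczy\'nski, J. 2014. Estimates for principal Lyapunov exponents: a survey. arXiv:1406.0992.

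Mitrophanov, A. Yu. 2003. Stability and exponential convergence of continuous-time Markov chains. J. Appl. Probab., 40, 970--979.

Mogul'skii, A. A. 1974. Small deviations in a space of trajectories. Theory Probab. Appl., 19, 726--736.

Ott, S., Velenik, Y. 2025. Finite-time trajectorial estimates for inhomogeneous random walks. arXiv:2511.09274.

Saloff-Coste, L., Z\'u\~niga, J. 2011. Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities. arXiv:1104.1560.

Satin, Ya. A., Zeifman, A. I., Korotysheva, A. V. 2013. On the rate of convergence and truncations for a class of Markovian queueing systems. Theory Probab. Appl., 57, 529--539.

Shwartz, A., Weiss, A. 1995. Large Deviations for Performance Analysis. London: Chapman \& Hall.

Zeifman, A. I. 2009. On the nonstationary Erlang loss model. Avtomatika i Telemekhanika, No 12, 71--80.

Zeifman, A. I., Korolev, V. Yu. 2015. Two-sided bounds on the rate of convergence for continuous-time finite inhomogeneous Markov chains. Statistics \& Probability Letters, 103, 30--36. arXiv:1411.2807.

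Zeifman, A. I., Korolev, V. Yu., Satin, Ya. A., Kiseleva, K. M. 2018. Lower bounds for the rate of convergence for continuous-time inhomogeneous Markov chains with a finite state space. Statistics \& Probability Letters, 137, 84--90.

Zeifman, A. I., Satin, Ya. A., Kiseleva, K. M. 2019. On obtaining sharp bounds of the rate of convergence for a class of continuous-time Markov chains. arXiv:1905.10507.

Zeifman, A., Satin, Ya., Kryukova, A., Razumchik, R., Kiseleva, K., Shilova, G. 2020. On three methods for bounding the rate of convergence for some continuous-time Markov chains. Int. J. Appl. Math. Comput. Sci., 30, 251--266.

\endgroup

\end{document}
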